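# The Condition Number in the Gradient Complexity of Underdamped Langevin Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pathwise approximation of the $d$-dimensional underdamped Langevin diffusion (ULD) whose strongly convex potential is a sum of $N$ smooth components. For a fixed condition number $\kappa$ and horizon $T$, Hu, Huang and Huang showed that error $\varepsilon$ costs $\Theta(N+d^{1/3}N^{2/3}\varepsilon^{-2/3})$ gradient evaluations. Their upper bound carries a factor $T\kappa^{2/3}$, and the correct factor was unknown even for $N=1$.

Let $\tau=\min\{T,\kappa\}$. We prove that for convex components the correct factor is $\tau$, up to $(\log\tau)^{1/3}$. For general components and $N\ge\tau^2$ it is $\tau^{4/3}$, up to absolute constants. These statements hold for $d\ge2$, polynomially small $\varepsilon$, and a start within $2\sqrt{d\tau}$ of the minimizer. One algorithm attains both rates, and the lower bounds allow queries of function values and of all derivatives.

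## 1 Introduction

Many gradient-based samplers are discretizations of ULD. The cost of following its path is therefore a basic quantity, especially over horizons $T\gtrsim\kappa$, on which the diffusion mixes.

With full gradients, the randomized midpoint method (RMM) [3] is optimal in $d$ and $\varepsilon$ [2]. For finite sums, the VR-ALUM methods of Hu, Huang and Huang [1] are optimal in $d$, $N$ and $\varepsilon$. Their leading term is a multiple of
$$Q:=d^{1/3}N^{2/3}\varepsilon^{-2/3}.$$
Neither work determines how the multiple grows with $\kappa$ and $T$. This is left open in [2, Remark 1.1(iv)] and, for $\kappa$, in [1, Section 7]. We therefore ask:

> *How much does ill-conditioning cost when approximating a ULD process?*

Our contributions are as follows (see Table 1).

1. We propose the Poisson-corrected Extrapolation Langevin Method (PELM). Under the assumptions of [1], its complexity bound is never worse than that of VR-ALUM, up to logarithms. For $T\ge\kappa$ it lowers the leading factor from $T\kappa^{2/3}$ to $\kappa^{4/3}$.
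2. For convex components, we show that PELM has leading factor $\tau(\log\tau)^{1/3}$. For $N=1$ this needs no additional assumption, so it also improves on the bound for RMM.
3. We prove lower bounds with factor $\tau$ for convex components, and $\tau^{4/3}$ for general components when $N\ge\tau^2$.

**Table 1.** Factor multiplying $Q$ in the gradient complexity for small $\varepsilon$, with $d\ge2$ and a start at the minimizer.

| Result | Components | Factor | At $T=\kappa$ |
|---|---|---|---|
| RMM [3], [2, Theorem 1.1] | $N=1$ | $(\kappa T^3+T^4)^{1/3}$ | $\kappa^{4/3}$ |
| VR-ALUM [1] | general | $T\kappa^{2/3}$ | $\kappa^{5/3}$ |
| PELM (Theorem 1) | general | $\tau^{4/3}$ | $\kappa^{4/3}$ |
| Lower bound (Theorem 3) | general, $N\ge\tau^2$ | $\tau^{4/3}$ | $\kappa^{4/3}$ |
| PELM (Theorem 2) | convex, any $N\ge1$ | $\tau(\log\tau)^{1/3}$ | $\kappa(\log\kappa)^{1/3}$ |
| Lower bound (Theorem 3) | convex, any $N\ge1$ | $\tau$ | $\kappa$ |

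## 2 Related work

The closest works are [1] and [2]. We use their oracle model and their strategy of perturbing a quadratic potential by bumps and taking products. Bump arguments for randomized integration go back to Bakhvalov; see [17]. Refined analyses and cheaper variants of RMM appear in [4, 5].

Sampling only requires the right law, and it can be much cheaper than following a given path. See [6] for midpoint schemes and [7] for high-accuracy finite-sum sampling. Those algorithms do not give pathwise guarantees at the improved rates. In [6], oscillatory coordinates are coupled to a weakly confined one to bound the bias of the overdamped Heun scheme from below. Our hard instances use a related coupling, but apply to every algorithm.

PELM combines a control variate in the style of SVRG [8] with randomly timed corrections, as in the Poisson midpoint method [9]. The contraction coordinates come from [10, 1]. Our linearization uses the regularization-by-noise idea of [11, 12], and our shift estimate is a Girsanov coupling of the type used in [13].

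## 3 Preliminary

As in [1], we rescale the smoothness constant to $L=1$ and take friction $2$. The diffusion starts at the origin:
$$dX_t=V_t\,dt,\qquad dV_t=-\nabla f(X_t)\,dt-2V_t\,dt+2\,dB_t,\qquad X_0=V_0=0.\tag{1}$$

**Assumption 1 (Sum-decomposable).** $f=\sum_{i=1}^Nf_i$.

**Assumption 2 (Smoothness).** Each $f_i$ is $C^2$ and $\|\nabla^2f_i\|\le1/N$.

**Assumption 3 (Strong convexity).** $\nabla^2f\succeq mI$ with $m=1/\kappa$, and the minimizer satisfies $|x^*|\le R$.

**Assumption 4 (Convex components; used only where stated).** Each $f_i$ is convex.

Let $\mathcal U(R)$ be the class defined by Assumptions 1–3, and $\mathcal U^{\rm cvx}(R)$ the subclass satisfying Assumption 4. The two-sided bound in Assumption 2 is the one used in [1, equation (91)].

The class in [1] requires the mean of $p^*\propto e^{-f}$ to have norm at most $\sqrt{d\kappa}$. Since $\mathbb E_{p^*}|x-x^*|^2\le d\kappa$, that class lies between $\mathcal U(0)$ and $\mathcal U(2\sqrt{d\kappa})$.

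Throughout, $\tau=\min\{T,\kappa\}\ge4$. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the Euclidean, operator, Frobenius and probabilistic $\mathbb L_p$ norms. The symbols $c$, $C$ and $\lesssim$ refer to absolute constants. The notation $O_*(\cdot)$ hides a factor $(dT(1+R))^C$, and never hides a dependence on $N$.

## 4 Poisson-corrected Extrapolation Langevin Method (PELM)

Given $h>0$ and $h_{\max}\in(0,\tau]$, define the local step size
$$\eta(t)=\min\Big\{h_{\max},\ 1+t,\ h\,\min\{1,\tfrac{1+t}{\tau}\}^{1/3}\big(1+\tfrac{T-t}{\tau}\big)^2\Big\}.\tag{2}$$
The epochs are given by $t_0=0$ and $t_{k+1}=t_k+\eta(t_k)$. We put $t_{-1}=-\eta(0)$, and all paths rest at the origin at negative times.

**Algorithm 1 (PELM).** Draw independent Poisson processes $P_1,\dots,P_N$ of intensity $1/\eta(t)$, independently of $B$. Start from $\hat X_0=\hat V_0=0$. In each epoch $(t_k,t_{k+1}]$, stopping at time $T$:

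1. Evaluate all $\nabla f_i(\hat X_{t_k})$ and form the extrapolations
$$c_i(t)=\nabla f_i(\hat X_{t_k})+\frac{t-t_k}{t_k-t_{k-1}}\big(\nabla f_i(\hat X_{t_k})-\nabla f_i(\hat X_{t_{k-1}})\big).$$
2. Between jumps of the $P_i$, solve (1) exactly with $\nabla f$ replaced by $\sum_ic_i(t)$.
3. When $P_i$ jumps at time $t$, subtract $\eta(t)\big(\nabla f_i(\hat X_t)-c_i(t)\big)$ from $\hat V_t$.

Output $\hat X_T$.

Step 2 is a linear equation. It only needs $B_t$ and $\int_0^te^{2s}dB_s$ at the jump and epoch times, which the Brownian oracle of [1] supplies.

## 5 Theoretical analysis

The proofs for this section are in Appendix A.

### 5.1 General components

**Theorem 1.** *Suppose Assumptions 1–3 hold and $h_{\max}\le\min\{\tau,c(N/\tau)^{1/3}\}$. For every $h>0$,*
$$\mathbb E|\hat X_T-X_T|^2\lesssim\frac{h^3}{N}\Big(d\tau+\frac{R^2}{\tau}\Big).$$

### 5.2 Convex components

**Theorem 2.** *Suppose Assumptions 1–4 hold and $h_{\max}\le(dT(1+R))^{-C}$. For every $h>0$,*
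$$\mathbb E|\hat X_T-X_T|^2\lesssim\frac{h^3}{N}\Big(d\log\tau+\frac{R^2}{\tau}\Big).$$

The factor $\tau$ in Theorem 1 arises because errors may survive for time $\tau$. With convex components, large errors arise only in directions of large curvature, where they also decay quickly. The difficulty is that the Hessian changes along the path, so the later decay is correlated with the error. The extrapolation in Step 1 leaves only the high-frequency part of the gradient, and for that part this correlation costs only a logarithm.

**Corollary 1.** *Error $\|\hat X_T-X_T\|_2\le\varepsilon$ is achieved with a deterministic budget of component gradients of order*
$$N\Big(\log T+\frac T\tau\Big)+N^{2/3}T\tau^{1/3}+N^{2/3}\varepsilon^{-2/3}\big(d\tau^4+R^2\tau^2\big)^{1/3}\quad\text{on }\mathcal U(R),$$
$$O_*(N)+N^{2/3}\varepsilon^{-2/3}\big(d\tau^3\log\tau+R^2\tau^2\big)^{1/3}\quad\text{on }\mathcal U^{\rm cvx}(R).$$
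*In both bounds, $T$ may be replaced by $\min\{T,\,C\kappa\log(e+(R+\sqrt{d\kappa})/\varepsilon)\}$.*

For $R=2\sqrt{d\kappa}$, the first bound is $\widetilde O\big(N+N^{2/3}\tau^{4/3}+(\tau^4+\kappa\tau^2)^{1/3}Q\big)$. The bound in [1, Table 3] is $O(N+T\kappa+N^{2/3}T\kappa^{1/3}+T\kappa^{2/3}Q)$.

## 6 Information-based complexity

### 6.1 Setup

We allow more information than [1, 2]. A randomized algorithm sees the entire Brownian path for free and makes at most $n$ adaptive queries $(i,x)$. Each query returns the value and all existing derivatives of $f_i$ at $x$.

Let $e_n(\mathcal U)$ be the infimum, over such algorithms, of the worst-case $\mathbb L_2$ error in approximating $X_T$ on $\mathcal U$. Let $n(\varepsilon,\mathcal U)=\min\{n:e_n(\mathcal U)\le\varepsilon\}$. PELM uses only the oracles of [1], so Corollary 2 below holds in their model as well.

### 6.2 Lower bounds

**Theorem 3.** *For $d\ge2$, $N\ge1$ and $n\ge CNT^{12}$,*
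$$e_n^2\big(\mathcal U^{\rm cvx}(0)\big)\gtrsim\frac{dN^2\tau^3}{n^3},\qquad e_n^2\big(\mathcal U(0)\big)\gtrsim\frac{dN^2\tau^3\min\{\tau,\sqrt N\}}{n^3}.$$

The proof, in Appendix B, uses planar bumps. The path crosses them quickly in one coordinate, while the other, weakly confined coordinate remembers each deflection for time $\tau$.

**Corollary 2.** *Let $d\ge2$, $R^2\le4d\tau$ and $\varepsilon\le N^{-1/2}(dT)^{-C}$. Then*
$$\tau\,Q\ \lesssim\ n\big(\varepsilon,\mathcal U^{\rm cvx}(R)\big)\ \lesssim\ \tau(\log\tau)^{1/3}Q,$$
$$\tau\min\{\tau,\sqrt N\}^{1/3}Q\ \lesssim\ n\big(\varepsilon,\mathcal U(R)\big)\ \lesssim\ \tau\min\{\tau,N\log\tau\}^{1/3}Q.$$
*In particular, for $T\ge\kappa$ and $N\ge\kappa^2$, the complexity on the class of [1] is $\Theta(\kappa^{4/3}d^{1/3}N^{2/3}\varepsilon^{-2/3})$.*

## 7 Optimality

**Dependence on $\kappa$ and $T$.** The exponent is $1$ for convex components and $4/3$ for sufficiently many general components. For $N=1$ and $R=0$, Corollary 2 answers the question of [2] for $d\ge2$, up to $(\log\tau)^{1/3}$.

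**Range of accuracy.** Theorem 1 applies at every accuracy. Theorems 2 and 3 concern high precision, and the polynomials in their thresholds have large degree.

**Remaining gaps.** We do not know whether the logarithm is necessary. Our bounds also leave open the case $d=1$, distant starts with $R^2\gg d\tau$, and nonconvex components with $1\ll N\ll\tau^2$.

**Sampling.** All results concern approximation of the path. We claim no improvement over the best samplers.

## 8 Conclusion

At high precision, the cost of approximating ULD stops growing with the horizon at $T=\kappa$. Its growth in $\kappa$ depends on whether the individual components are convex, a distinction that is invisible in the exponents of $d$, $N$ and $\varepsilon$.

## A Proof of the upper bounds

### A.1 Preliminary

**Coordinates.** Put $Z=(2X+V,V)$, so that $|X|,|V|\le|Z|$. For $mI\preceq H\preceq I$, let
$$b=\begin{pmatrix}I\\I\end{pmatrix},\qquad A(H)=\frac12\begin{pmatrix}-H&H\\-H&H-4I\end{pmatrix},\qquad D(H)=\begin{pmatrix}H&0\\0&4I-H\end{pmatrix}.$$
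Then $\|A(H)\|\le3$ and $A(H)+A(H)^\top=-D(H)\preceq-mI$.

The drifts of (1) at two states $Z,Z'$ differ by $A(\bar H)(Z-Z')$, where $\bar H$ averages $\nabla^2f$ over the segment between the two positions. An additional force $u$ adds $bu$ to the drift.

**Lemma 1.** *Let $mI\preceq H_t\preceq I$ be measurable and possibly random. Let $J(t,s)$ be the propagator of $\dot y=A(H_t)y$, and put $G_t=J(T,t)b$.*

*(a) $\|G_t\|^2\le2e^{-m(T-t)}$, and $t\mapsto G_t$ is $5$-Lipschitz.*

*(b) If $y_t=w_t+\int_0^tA(H_s)y_s\,ds$, then $\sup_{t\le T}\|y_t\|_p\le4T\sup_{t\le T}\|w_t\|_p$, whatever the dependence between $H$ and $w$.*

*(c) $\int_0^Te^{m(T-t)/2}\operatorname{tr}(G_tH_tG_t^\top)\,dt\le8d$.*

*Proof.* The bound on $A+A^\top$ gives $\|J(t,s)\|^2\le e^{-m(t-s)}$. Together with $\partial_tJ(T,t)=-J(T,t)A(H_t)$, this gives (a). Part (b) follows from the pathwise formula $y_t=w_t+\int_0^tJ(t,s)A(H_s)w_s\,ds$.

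For (c), write $J=J(T,t)$ and $D=D(H_t)$. Then
$$\frac d{dt}\big(e^{m(T-t)/2}JJ^\top\big)=e^{m(T-t)/2}J\big(D-\tfrac m2I\big)J^\top\succeq\tfrac12e^{m(T-t)/2}JDJ^\top.$$
Integrate, take traces, and use $bH_tb^\top\preceq2\operatorname{diag}(H_t,H_t)\preceq2D$. ∎

**The grid.** We have $|(\log\eta)'|\le3/\min\{1+t,\tau\}$ and $\eta\le\min\{1+t,\tau\}$. Hence $\eta$ changes by at most a factor $e^3$ within an epoch. Define
$$\omega(t)=\min\{1,\tfrac{1+t}\tau\}\,e^{-(T-t)/(4\tau)}.$$
For $0\le s\le T$ we have $e^{-ms}\le e^{1-s/\tau}$. With (2), this gives
$$\eta(t)^3\lesssim h^3\omega(t)e^{(T-t)/(2\tau)}\lesssim h^3\omega(t)e^{m(T-t)/2}.\tag{3}$$

**The error equation.** For a $C^1$ vector field $F$, an absolutely continuous path $x$, and $t\in(t_k,t_{k+1}]$, let
$$\mathcal R_t[F,x]=F(x_t)-F(x_{t_k})-\frac{t-t_k}{t_k-t_{k-1}}\big(F(x_{t_k})-F(x_{t_{k-1}})\big).$$
For a deterministic step function $q_t$, we can write
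$$\mathcal R_t[F,x]=\int_{t_{k-1}}^tq_t(u)\nabla F(x_u)\dot x_u\,du,\qquad |q_t|\le e^3,\qquad\int_{t_{k-1}}^tq_t(u)\,du=0.\tag{4}$$
Compensating the jumps in Algorithm 1 shows that $\Delta=\hat Z-Z$ satisfies
$$\Delta_t=M_t+\int_0^tA(\bar H_u)\Delta_u\,du,\qquad M_t=-b\sum_i\int_0^t\mathcal R_u[\nabla f_i,\hat X]\big(\eta(u)\,dP_i(u)-du\big),\tag{5}$$
where $M$ is a martingale. All coefficients have linear growth, so the moments used below are finite.

### A.2 Velocity estimates

**Lemma 2.** *We have*
$$\int_0^T\omega(t)\,\mathbb E|V_t|^2dt\lesssim d\tau+\frac{R^2}\tau,\qquad\int_0^1\omega(t)\,\mathbb E|V_t|^2dt\lesssim d+\frac{R^2}\tau.$$

*Proof.* Define
$$\mathcal E(t)=\mathbb E\big[f(X_t)-f(x^*)+\tfrac12|V_t|^2\big],$$
$$\mathcal L(t)=\mathbb E\big[\tfrac12|2(X_t-x^*)+V_t|^2+\tfrac12|V_t|^2+2(f(X_t)-f(x^*))\big].$$
Itô's formula gives
$$\mathcal E'=2d-2\mathbb E|V_t|^2,\qquad\mathcal L'=4d-2\mathbb E\big[\langle\nabla f(X_t),X_t-x^*\rangle+|V_t|^2\big].$$

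Thus $\mathcal L'\le4d-\frac{2m}5\mathcal L$. Since $\mathcal L(0)\le3R^2$, we get $\mathcal L\le3R^2+10d\tau$ on $[0,T]$.

Also $\mathcal L'\le4d-2\mathcal E$. So the integral of $\mathcal E$ over any subinterval of length at most $\tau$ is $O(R^2+d\tau)$. Since $0\le\omega'\le\frac2\tau e^{-(T-t)/(4\tau)}$, summing a geometric series gives
$$\int_0^T\omega'\mathcal E\lesssim d+R^2/\tau.\tag{6}$$

Now substitute $\mathbb E|V_t|^2=d-\mathcal E'/2$ and integrate by parts. The first claim follows from (6), $\int\omega\le4\tau$, $\omega(0)\le1/\tau$ and $\mathcal E(0)\le R^2/2$. The second follows from $\omega\le2/\tau$ on $[0,1]$ and $\int_0^1\mathbb E|V_t|^2dt\le d+R^2/4$. ∎

In proving Theorem 2, we may assume that each $f_i$ is smooth with bounded derivatives of order at least two. Indeed, mollification preserves the assumptions, with $R+o(1)$ in place of $R$. The gradients converge uniformly, so $X_T$ and $\hat X_T$ converge pathwise, and Fatou's lemma applies.

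We use two classical facts under this smoothness assumption.

* **Entropy dissipation** (see [14]). For $t>0$, the pair $(X_t,V_t)$ has a smooth density $p_t$. With $\mathcal S(t)=-\int p_t\log p_t$ and $\mathcal I(t)=\int p_t|\nabla_v\log p_t+v|^2$, one has $(\mathcal E-\mathcal S)'=-2\mathcal I$.
* **The Gaussian Talagrand and log-Sobolev inequalities** (see [15]). Together they give $W_2^2(p,\mathcal N(0,I))\le\int p\,|\nabla\log p+v|^2dv$.

Apply the second fact conditionally on $X_t$. For each $t>0$, it gives a random vector $\xi_t$, on an extension of the probability space, such that
$$\xi_t\sim\mathcal N(0,I)\text{ is independent of }X_t,\qquad\mathbb E|V_t-\xi_t|^2\le\mathcal I(t).\tag{7}$$

**Lemma 3.** $\int_1^T\omega\,\mathcal I\lesssim d\log\tau+R^2/\tau$.

*Proof.* Gaussians maximize entropy at a given second moment. The bound on $\mathcal L$ therefore gives
$$\mathcal S(t)\le d\log\big(C(\tau+R^2/d)\big)\le\bar{\mathcal S}:=d\log(C\tau)+R^2/\tau.$$

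Next we show that $\mathcal S(t)\ge-Cd$ for $t\ge1$. Condition on $Z_{t-1}$, which can only lower the entropy, and subtract the noiseless solution started there. The difference starts at zero and solves (1) with a force bounded by the norm of its position. By contraction and Itô's formula, its second moment is $O(d)$ over unit time. Girsanov's theorem then bounds by $Cd$ the relative entropy of its endpoint with respect to the force-free Gaussian endpoint. The latter has density at most $C^d$, which proves the claim.

Hence $\Phi=\mathcal E-\mathcal S+\bar{\mathcal S}$ satisfies $0\le\Phi\le\mathcal E+\bar{\mathcal S}+Cd$ on $[1,T]$. Integration by parts gives
$$2\int_1^T\omega\,\mathcal I\le\omega(1)\Phi(1)+\int_1^T\omega'\Phi.$$
Conclude using (6), $\omega(1)\le2/\tau$, $\mathcal E(1)\le R^2/2+2d$ and $\omega(1)+\int_1^T\omega'=1$. ∎

### A.3 Proof of Theorem 1

Let $y(t)=\mathbb E|\Delta_t|^2$. By (5), Itô's formula and (4),
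$$y'\le-my+2\eta(t)\sum_i\mathbb E|\mathcal R_t[\nabla f_i,\hat X]|^2\le-my+\frac{C\eta(t)^2}N\int_{t_{k-1}}^t\mathbb E|\hat V_u|^2du.$$
Integrate and exchange the integrals. Each $u$ contributes to at most two epochs, and each of them has length at most $\min\{C\eta(u),\tau\}$. Therefore
$$y(t)\le\frac CN\int_0^te^{-(t-u)/\tau}\eta(u)^3\big(\mathbb E|V_u|^2+y(u)\big)du.$$
Put $\bar y=\sup_{t\le T}e^{-(T-t)/(2\tau)}y(t)$. By (3),
$$\bar y\le\frac{Ch^3}N\int_0^T\omega(u)\,\mathbb E|V_u|^2du+\frac{C\tau h_{\max}^3}N\,\bar y.$$
The last coefficient is at most $1/2$ when $c$ is small. Lemma 2 completes the proof. ∎

### A.4 Shifting the position

In the rest of Appendix A, $H_t=\nabla^2f(X_t)$ is the Hessian along the exact path. The matrices $J$ and $G_t$ are those of Lemma 1, with $G_t=b$ for $t\ge T$. Let $\mathcal F_t$ be the filtration generated by $B$ and the $P_i$.

**Lemma 4.** *Let $0<s\le\min\{1,t\}$ and $z\in\mathbb R^d$. Conditionally on $\mathcal F_{t-s}$, the laws of*
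$$\big(X_t+z,\,V_t,\,(Z_u)_{u\ge t+s}\big)\quad\text{and}\quad\big(X_t,\,V_t,\,(Z_u)_{u\ge t+s}\big)$$
*are within $C|z|s^{-3/2}$ in total variation.*

*Proof.* Fix a smooth $\beta$ supported in $[-1,1]$ with $\beta(0)=1$ and $\beta'(0)=0$. Let $p(u)=z\beta((u-t)/s)$. Then $(X+p,V+\dot p)$ solves (1) driven by $B+\int\vartheta\,du$, where
$$2\vartheta=\ddot p+2\dot p+\nabla f(X+p)-\nabla f(X).$$
The adapted process $\vartheta$ is supported on $[t-s,t+s]$ and bounded by $C|z|/s^2$. By Girsanov's theorem and Pinsker's inequality, the laws of the shifted and original paths are within $C|z|s^{-3/2}$ in total variation. Finally, $p(t)=z$, $\dot p(t)=0$, and $p$ vanishes after $t+s$. ∎

We record a consequence. Let $t\in[1,T]$ and $\rho\le1$. Let $W$ be a measurable matrix field with $\|W\|\le2$, and let $z$ be an independent centered Gaussian with covariance at most $2\rho^2I$. Then
$$\begin{aligned}\mathbb E|G_tW(X_t+z)V_t|^2&=\mathbb E|G_tW(X_t)V_t|^2+O_*(\rho^{2/7}),\\ \mathbb E\|G_tW(X_t+z)\|_F^2&=\mathbb E\|G_tW(X_t)\|_F^2+O_*(\rho^{2/7}).\end{aligned}\tag{8}$$

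To prove (8), first apply Lemma 1(b) to $Z$, with the Hessian averaged between $0$ and $X_t$ and input $w_t=b(2B_t-t\nabla f(0))$. This gives
$$\|Z_t\|_4=O_*(1),\qquad\|X_t-X_u\|_4=O_*(|t-u|),\qquad\|V_t-V_u\|_4=O_*(|t-u|^{1/2}).\tag{9}$$
Replacing $G_t$ by $G_{t+s}$ in (8) costs $O_*(s)$. The matrix $G_{t+s}$ is a function of $(Z_u)_{u\ge t+s}$. By Lemma 4, a maximal coupling and Cauchy–Schwarz, removing $z$ then costs $O_*((\rho s^{-3/2})^{1/2})$. Take $s=\rho^{2/7}$.

### A.5 Linearization

Let $\bar h=\max_t\eta(t)\le\min\{h_{\max},hT^2\}$ and $\sigma=\bar h^{3/2}/\sqrt N$.

**Lemma 5.** *Under the step size condition of Theorem 2,*
$$\mathbb E|\Delta_T|^2\le2\sum_i\int_0^T\eta(t)\,\mathbb E\big|G_t\mathcal R_t[\nabla f_i,X]\big|^2dt+O_*(\bar h^{3/4}\sigma^2).$$

*Proof.* **A rough bound.** Let $K=\sup_t\|\Delta_t\|_4$ and $r_i(t)=\mathcal R_t[\nabla f_i,\hat X]$. By (4) and (9), $\|r_i\|_4\le O_*(\bar h/N)(1+K)$. Kunita's inequality for compensated Poisson integrals [16, Theorem 4.4.23], applied to each coordinate, gives
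$$\mathbb E|M_t|^4\le O_*(1)\Big[\mathbb E\Big(\sum_i\int_0^T\eta|r_i|^2\Big)^2+\mathbb E\sum_i\int_0^T\eta^3|r_i|^4\Big]\le O_*(\sigma^4)(1+K)^4.$$
Lemma 1(b) yields $K\le O_*(\sigma)(1+K)$. Since $\sigma\le h_{\max}^{3/2}$, it follows that $K=O_*(\sigma)$.

**Replacing the path in the martingale.** Define $M^0$ like $M$, with $X$ in place of $\hat X$. The two residuals differ by $O(K/N)$ in $\mathbb L_2$. The Poisson isometry gives
$$\|M_t-M^0_t\|_2=O_*(\bar h^{1/2}\sigma).$$

**The nonlinear remainder.** Put $y_t=\hat X_t-X_t$ and
$$\Gamma(x,y)=\nabla f(x+y)-\nabla f(x)-\nabla^2f(x)y=\int_0^1\big(\nabla^2f(x+\lambda y)-\nabla^2f(x)\big)y\,d\lambda.$$
This map is $1$-Lipschitz in $y$ and vanishes at $y=0$. Let $s=\bar h^{3/4}$. Since $\dot y=\hat V-V$, replacing $\Gamma(X_t,y_t)$ by $\Gamma_t:=\Gamma(X_t,y_{t-s})$ costs at most $sK$ in $\mathbb L_2$.

We have $\Gamma_t=0$ for $t\le s$. For $t>s$, the vector $y_{t-s}$ is $\mathcal F_{t-s}$-measurable, so Lemma 4 gives
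$$\big|\mathbb E[\Gamma_t\mid\mathcal F_{t-s}]\big|\lesssim|y_{t-s}|^2s^{-3/2}.$$
The centered variables $\Gamma_t-\mathbb E[\Gamma_t\mid\mathcal F_{t-s}]$ have $\mathbb L_2$ norm at most $K$. They are orthogonal at time lags of at least $s$. Hence
$$\sup_t\Big\|\int_0^t\Gamma(X_u,y_u)\,du\Big\|_2=O_*\big(\sqrt s\,\sigma+\sigma^2s^{-3/2}\big)=O_*(\bar h^{3/8}\sigma).$$

**Conclusion.** Let $\Delta^0_t=M^0_t+\int_0^tA(H_u)\Delta^0_u\,du$. Then $\Delta-\Delta^0$ solves the same linear equation with input $M_t-M^0_t-b\int_0^t\Gamma(X_u,y_u)\,du$. By Lemma 1(b), $\|\Delta_T-\Delta^0_T\|_2=O_*(\bar h^{3/8}\sigma)$.

Given $B$, the variable $\Delta^0_T=\int_0^TJ(T,t)\,dM^0_t$ is a compensated Poisson integral with deterministic integrand. Its second moment is therefore the sum in the statement. ∎

### A.6 The high-frequency part of the gradient

The next lemma replaces the velocity by a Frobenius norm, although $G_t$ depends on $V_t$.

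**Lemma 6.** *Let $F:\mathbb R^d\to\mathbb R^d$ be $C^1$ and $1$-Lipschitz, and let $0<\rho\le1/d$. Put $\bar F=\mathbb EF(\cdot+\rho^2\zeta)$ with $\zeta\sim\mathcal N(0,I)$, and $\tilde F=F-\bar F$. For $t\in[1,T]$,*
$$\mathbb E|G_t\nabla\tilde F(X_t)V_t|^2\lesssim\log\tau\;\mathbb E\|G_t\nabla F(X_t)\|_F^2+e^{-m(T-t)}\Big(\mathcal I(t)+\frac d\tau\Big)+O_*(\rho^{2/7}).$$

*Proof.* We have $|\tilde F|\le\rho^2\sqrt d$ and $\|\nabla\tilde F\|\le2$. Take $\zeta$ independent of everything else. By (8) and (7),
$$\mathbb E|G_t\nabla\tilde F(X_t)V_t|^2\le2\,\mathbb E|G_t\nabla\tilde F(X_t+\rho\zeta)\xi_t|^2+16e^{-m(T-t)}\mathcal I(t)+O_*(\rho^{2/7}).\tag{10}$$

Let $\chi$ be the square root of the density of $\rho\zeta$, so that $\int|\nabla\chi|^2=d/(4\rho^2)$. For fixed $x$, put $\Psi_x(y)=\chi(y)\tilde F(x+y)$. Then
$$\int\|\nabla\Psi_x(y)-\chi(y)\nabla\tilde F(x+y)\|_F^2\,dy\le\frac{\rho^2d^2}4,\qquad\int\|\nabla\Psi_x\|_F^2\le9d.\tag{11}$$

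Let $\Lambda=4\log\tau$, and let $\widehat\Psi_x$ be the unitary Fourier transform. For **every** matrix $G$ and vector $v$, Plancherel's identity gives
$$\int|G\nabla\Psi_xv|^2=\int\langle\nu,v\rangle^2|G\widehat\Psi_x(\nu)|^2d\nu\le\Lambda\int\|G\nabla\Psi_x\|_F^2+\|G\|^2\,\Theta(x,v),\tag{12}$$
where
$$\Theta(x,v)=\int\big(\langle\nu,v\rangle^2-\Lambda|\nu|^2\big)_+|\widehat\Psi_x(\nu)|^2d\nu.$$

The function $\Theta$ does not involve $G$. For a standard normal scalar $\gamma$,
$$\mathbb E(\gamma^2-\Lambda)_+\le4e^{-\Lambda/4}\,\mathbb Ee^{\gamma^2/4}=4\sqrt2/\tau.$$
Since $\xi_t$ is standard Gaussian and independent of $X_t$, the second bound in (11) gives $\mathbb E\,\Theta(X_t,\xi_t)\lesssim d/\tau$.

Apply (12) pointwise with $(G,x,v)=(G_t,X_t,\xi_t)$, and use the first bound in (11) on both sides. This gives
$$\mathbb E|G_t\nabla\tilde F(X_t+\rho\zeta)\xi_t|^2\lesssim\Lambda\,\mathbb E\|G_t\nabla\tilde F(X_t+\rho\zeta)\|_F^2+e^{-m(T-t)}\frac d\tau+O_*(\rho^2).$$
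Finally, Jensen's inequality for $\nabla\bar F$ and the second line of (8) give
$$\mathbb E\|G_t\nabla\tilde F(X_t+\rho\zeta)\|_F^2\le4\,\mathbb E\|G_t\nabla F(X_t)\|_F^2+O_*(\rho^{2/7}).$$
Combine the last two displays with (10). ∎

### A.7 Proof of Theorem 2

Take $\rho=\bar h^{1/4}$ and split $F_i=N\nabla f_i=\bar F_i+\tilde F_i$ as in Lemma 6.

**Smooth part.** The Jacobian $\nabla\bar F_i$ is $\rho^{-2}$-Lipschitz, being a Gaussian average of matrices of norm at most $1$. In (4) we may subtract $\nabla\bar F_i(X_t)V_t$ from the derivative, because $q_t$ has integral zero. Then (9) gives
$$\|\mathcal R_t[\bar F_i,X]\|_2=O_*\big(\bar h\,(\bar h\rho^{-2}+\bar h^{1/2})\big)=O_*(\bar h^{3/2}).$$

**High-frequency part.** By (4), Cauchy–Schwarz and Lemma 1(a),
$$|G_t\mathcal R_t[\tilde F_i,X]|^2\lesssim\eta(t)\int_{\max\{t_{k-1},0\}}^t\big(|G_u\nabla\tilde F_i(X_u)V_u|^2+\bar h^2|V_u|^2\big)du.$$

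Insert both bounds in Lemma 5 and exchange the integrals:
$$\mathbb E|\Delta_T|^2\lesssim\frac1{N^2}\sum_i\int_0^T\eta(t)^3\,\mathbb E|G_t\nabla\tilde F_i(X_t)V_t|^2dt+O_*(\bar h^{3/4}\sigma^2).$$
By (3), Lemma 1(a) and Lemma 2, the interval $[0,1]$ contributes at most $Ch^3N^{-1}(d+R^2/\tau)$.

On $[1,T]$ we use Lemma 6. Assumption 4 gives $(\nabla^2f_i)^2\preceq\nabla^2f_i/N$, and hence
$$\sum_i\|G_t\nabla F_i(X_t)\|_F^2\le N\operatorname{tr}(G_tH_tG_t^\top).$$
By (3) and $\omega\le1$, the contribution of $[1,T]$ is at most
$$\frac{Ch^3}N\Big[\log\tau\;\mathbb E\int_0^Te^{m(T-t)/2}\operatorname{tr}(G_tH_tG_t^\top)\,dt+\int_1^T\omega\Big(\mathcal I+\frac d\tau\Big)\Big]+O_*(\bar h^{1/14}\sigma^2).$$
Lemmas 1(c) and 3 bound the bracket by $C(d\log\tau+R^2/\tau)$.

Since $\sigma^2\le T^6h^3/N$, the remainders sum to $O_*(h_{\max}^{1/14})\,h^3/N$. This is at most $h^3/N$ when the exponent $C$ in the theorem is large enough. ∎

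### A.8 Proof of Corollary 1

From (2),
$$\int_0^T\frac{dt}{\eta(t)}\lesssim\frac T{h_{\max}}+\log T+\frac\tau h.$$
The number of epochs is at most $1+e^3\int_0^T dt/\eta$. The expected number of jumps is $N\int_0^Tdt/\eta$.

Before making any query, redraw the Poisson processes until the number of jumps is at most twice its mean. This conditions on an event of probability at least $1/2$, so the mean squared error at most doubles. Now take the largest permitted $h_{\max}$, and choose $h$ so that the error is at most $\varepsilon$.

For the last claim, start from the origin at time $T-T'$, where $\kappa\le T'\le T$. By contraction and the bound on $\mathcal L$, this changes $X_T$ by at most $Ce^{-mT'/2}(R+\sqrt{d\kappa})$ in $\mathbb L_2$. ∎

## B Proof of the lower bounds

The notation introduced here is local to this appendix. We first take $d=2$.

### B.1 Parameterized model

Let $r$ be the smallest integer that is at least $\sqrt N$ and has the parity of $N$. Put $\alpha=r/(4N)$, so that $\alpha\asymp N^{-1/2}$ and $\alpha\le1/4$. Choose
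$$\max\{2\alpha,2/\tau\}\le\mu\le\tfrac12,\qquad w=\sqrt{\mu\tau/2}\in[1,\sqrt\tau],\qquad S=\operatorname{diag}(1,1/w),\qquad0<\delta\le cT^{-11}.$$

Fix a smooth radial function $\phi$ with $\|\nabla^2\phi\|\le1$, compactly supported in $\{|y|<1/2\}$. We take it radially nonincreasing, with strictly negative radial derivative for $0<|y|<2/5$.

Let $\upsilon$ be uniform on $[0,1)^2$. For $j\in\mathbb Z^2$, let $D_j$ be the open disc of radius $\delta/2$ about $z_j=\delta(j+\upsilon)$. These discs are disjoint. Put
$$\phi_j(x)=\delta^2\phi\big((Sx-z_j)/\delta\big),$$
except that $\phi_j=0$ if $0\in D_j$.

Independently for each $j$, draw a uniform sign $\sigma_j$. Then draw a column $(\theta_{ij})_{i\le N}$ uniformly among the sign vectors with sum $r\sigma_j$. Define
$$f_i(x)=\frac1N\Big(\frac\mu2|Sx|^2+\frac14\sum_j\theta_{ij}\phi_j(x)\Big),\qquad\text{so that}\qquad f=\frac\mu2|Sx|^2+g,\quad g=\alpha\sum_j\sigma_j\phi_j.$$
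Since $-S^2\preceq\nabla^2\phi_j\preceq S^2$, we have $\|\nabla^2f_i\|\le1/N$ and $\nabla^2f\succeq\frac\mu2S^2\succeq I/\tau\succeq mI$. The minimizer is $0$. Thus every instance lies in $\mathcal U(0)$, and it lies in $\mathcal U^{\rm cvx}(0)$ when $\mu=1/2$.

### B.2 Information about the signs

Given $\upsilon$, each query can be answered by reading at most one entry $\theta_{ij}$.

**Lemma 7.** *After at most $n$ adaptive reads, the $\sigma_j$ are independent under the posterior. Their posterior means $p_j$ satisfy $\mathbb E\sum_jp_j^2\le Cn/N$.*

*Proof.* The likelihood factorizes over columns, which gives independence. Unread columns have $p_j=0$, which settles the case $N<36$.

For $N\ge36$ we have $r\le N/2$. Freeze $p_j$ once at least $N/8$ entries of column $j$ have been read. At most $8n/N$ columns are frozen, so this changes $\sum_jp_j^2$ by at most $8n/N$.

Consider a new read in a column with $l<N/8$ earlier reads. Let $q_\pm$ be the probability of reading $+1$, given the past and $\sigma_j=\pm1$. Under either hypothesis, at least $N/8$ entries of each sign remain unread. Hence $q_\pm\in[1/8,7/8]$, and $q_+-q_-=r/(N-l)$.

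Let $\pi_\pm$ be the current posterior probabilities, and $\bar q=\pi_+q_++\pi_-q_-$. The martingale $p_j$ has conditional increment variance
$$\frac{\big(2\pi_+\pi_-(q_+-q_-)\big)^2}{\bar q(1-\bar q)}\lesssim\frac1N.$$
Sum over the at most $n$ reads. ∎

### B.3 The unperturbed path

Let $(X^0,V^0)$ solve (1) for the potential $\frac\mu2|Sx|^2$, and put $Y=SX^0$. The two coordinates of $X^0$ are independent, with curvatures $\lambda=\mu$ and $\lambda=2/\tau$. Each has the form $2\int_0^t\psi_\lambda(t-s)\,dB_s$, where
$$\psi_\lambda''+2\psi_\lambda'+\lambda\psi_\lambda=0,\qquad\psi_\lambda(0)=0,\qquad\psi_\lambda'(0)=1.$$

The identity $(\psi_\lambda'^2+\lambda\psi_\lambda^2)'=-4\psi_\lambda'^2$ gives $|\psi_\lambda'|\le1$. The equation then gives $\psi_\lambda'\ge1/2$ on $[0,1/5]$. So for $t\ge1$, each coordinate of $V^0_t$ has variance in $[1/5,1]$.

Write $\psi=\psi_{2/\tau}$. With $\lambda_\pm=1\pm\sqrt{1-2/\tau}$, we have $\psi(s)=(e^{-\lambda_-s}-e^{-\lambda_+s})/(\lambda_+-\lambda_-)$. Thus $0\le\psi\le1$ everywhere, and $\psi\ge c$ on $[1,\tau]$.

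Let $0\le t<u$ and $l=u-t$, and extend $\psi_\lambda$ by zero to negative times. Each coordinate of $X^0_u-X^0_t$ has variance
$$4\int_0^u\big(\psi_\lambda(s)-\psi_\lambda(s-l)\big)^2ds\ge\int_0^{\min\{u,1/5\}}\min\{s,l\}^2ds\gtrsim\min\{u,1\}\min\{l,1\}^2.$$
Bounding the Gaussian density gives
$$\mathbb P(|Y_u-Y_t|\le\delta)\lesssim\frac{w\delta^2}{\min\{u,1\}\min\{u-t,1\}^2}.\tag{13}$$

Define
$$\mathcal O=\int_0^T\!\!\int_0^T\mathbf 1\{|Y_u-Y_t|\le\delta\}\,du\,dt.$$
Cap (13) at $1$ and integrate over $t<u$. The result is at most $CT\sqrt w\,\delta/\sqrt{\min\{u,1\}}$. Integrating over $u$ gives
$$\mathbb E\,\mathcal O\lesssim T^2\sqrt w\,\delta\le T^{9/4}\delta.\tag{14}$$

The first-order effect of bump $j$ on the second coordinate of $X_T$ is $\sigma_ja_j$, where
$$a_j=-\alpha\int_0^T\psi(T-u)\,\partial_2\phi_j(X^0_u)\,du.$$

**Lemma 8.** *With probability at least $c$ over $(B,\upsilon)$, at least $c_1\tau/\delta$ indices satisfy $a_j\ge c\alpha\delta^2/w$. Here $c_1>0$ is an absolute constant.*

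*Proof.* Let $s_0,c_0\in(0,1)$ be small absolute constants. Call $t\in[T-\tau+1,T-2]$ *good* if the following hold:

1. $|\dot Y_u-(1,0)|\le1/20$ whenever $|u-t|\le s_0$.
2. The set $\{u\in[0,T]:|u-t|>s_0,\ |Y_u-Y_t|\le\delta\}$ has measure at most $c_0\delta$.
3. For some $j$, the point $(Y_t-z_j)/\delta$ is within $1/20$ of $(0,1/4)$.

**Good times are common.** The event $|V^0_t-(1,0)|\le1/40$ has probability bounded below by an absolute constant. The drift of $V^0$ has bounded second moment, since the covariance of $(X^0,V^0)$ is dominated by the stationary one. Therefore $\mathbb E\sup_{|u-t|\le s_0}|V^0_u-V^0_t|\lesssim\sqrt{s_0}$. The matrix $S$ fixes $(1,0)$ and has norm $1$. So Condition 1 has probability at least $c$ when $s_0$ is small.

By (13) and Markov's inequality, Condition 2 fails with probability $O(Tw\delta)$, which is negligible. Condition 3 has probability $\pi/400$ conditionally on $B$.

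Thus each $t$ is good with probability at least $c$. The interval has length between $\tau/4$ and $\tau$. It follows that, with probability at least $c$, the good times have measure at least $c\tau$.

**A good time gives a large coefficient.** Let $t$ be good, with index $j$. Suppose $|u-t|\le s_0$ and $Y_u\in D_j$. Condition 1 forces $|u-t|\le\delta$. The second coordinate of $(Y_u-z_j)/\delta$ is then at least $1/4-1/10>0$, so $\partial_2\phi\le0$ at this point.

For $|u-t|\le\delta/25$, the point is within $1/10$ of $(0,1/4)$, where $\partial_2\phi\le-c$. At these times $\psi(T-u)\ge c$. By Condition 2, all other visits to $D_j$ last at most $c_0\delta$ in total. Hence
$$a_j\ge\frac{\alpha\delta}w\,(c\delta-Cc_0\delta)\gtrsim\frac{\alpha\delta^2}w$$
when $c_0$ is small, unless $j$ is the one omitted index.

The same argument shows that the path spends at most time $3\delta$ in $D_j$. So good times of measure $c\tau$ produce at least $c\tau/(3\delta)-1$ indices with the stated property. ∎

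### B.4 Perturbation error

**Lemma 9.** *The second coordinate of $X_T-X^0_T$ equals $\sum_j\sigma_ja_j+\varrho$, where, conditionally on $(B,\upsilon)$,*
$$\|\varrho\|_2\lesssim T^3\alpha\delta\,\mathcal O.$$

*Proof.* All norms in this proof are conditional on $(B,\upsilon)$. Let $\ell_j$ be the time that $Y$ spends in $D_j$. Then $\sum_j\ell_j^2\le\mathcal O$. Khintchine's inequality gives, for $t\le T$,
$$\Big\|\int_0^t\nabla g(X^0_u)\,du\Big\|_4\lesssim\alpha\delta\sqrt{\mathcal O},\qquad\Big\|\int_0^t\nabla^2g(X^0_u)\,du\Big\|_4\lesssim\alpha\sqrt{\mathcal O}.\tag{15}$$

The difference $Z-Z^0$ solves the equation of Lemma 1(b), with an averaged Hessian of $f$ and input $-b\int_0^t\nabla g(X^0_u)\,du$. So $y=X-X^0$ satisfies
$$\|y_t\|_4+\|\dot y_t\|_4\lesssim T\alpha\delta\sqrt{\mathcal O}.$$

By variation of constants, the second coordinate of $y_T$ is $-\int_0^T\psi(T-u)\,\partial_2g(X_u)\,du$. The third derivatives of $g$ are $O(\alpha/\delta)$, so Taylor's formula gives
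$$|\varrho|\le\Big|\int_0^T\nabla^2g(X^0_u)\,\psi(T-u)\,y_u\,du\Big|+\frac{C\alpha}\delta\int_0^T|y_u|^2du.$$
Integrate the first term by parts and use the second bound in (15). Its $\mathbb L_2$ norm is $O(T^2\alpha^2\delta\,\mathcal O)$. The second term has norm $O(T^3\alpha^3\delta\,\mathcal O)$. ∎

### B.5 Proof of Theorem 3

Choose $\delta=c_2N\tau/n$, with $c_2$ so small that the bound in Lemma 7 is at most $c_1\tau/(2\delta)$. The condition $n\ge CNT^{12}$ ensures $\delta\le cT^{-11}$.

Condition on $B$, $\upsilon$ and the algorithm's random seed. By Lemma 7, every estimate of $\sum_j\sigma_ja_j$ has mean squared error at least $\mathbb E\sum_ja_j^2(1-p_j^2)$. On the event of Lemma 8, this is at least
$$c\,\frac{\alpha^2\delta^4}{w^2}\Big(\frac{c_1\tau}\delta-\mathbb E\sum_jp_j^2\Big)\gtrsim\frac{\alpha^2\delta^3\tau}{w^2}.$$

Now apply the conditional triangle inequality and Lemma 9, and average the conditional $\mathbb L_2$ errors. By Jensen's inequality and (14), the root mean squared error over the random instance is at least
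$$c\,\alpha\delta^{3/2}\frac{\sqrt\tau}w-CT^{21/4}\alpha\delta^2\ \gtrsim\ \alpha\delta^{3/2}\frac{\sqrt\tau}w.$$
The last step uses $w\le\sqrt\tau$ and $\delta\le cT^{-11}$. Since $w^2=\mu\tau/2$, the mean squared error is at least $cN^2\tau^3/(\mu n^3)$.

For general $d$, take the sum of $\lfloor d/2\rfloor$ independent copies on disjoint pairs of coordinates. If $d$ is odd, add $x_d^2/(4N)$ to each $f_i$. The dynamics decouple. Given the parameters of the other pairs, each query reads at most one entry in a given pair. The planar bound therefore applies to every pair, and the squared errors add. Since the worst case is at least the average,
$$e_n^2\gtrsim\frac{dN^2\tau^3}{\mu\,n^3}.$$
Take $\mu=1/2$ for $\mathcal U^{\rm cvx}(0)$. For $\mathcal U(0)$ take $\mu=\max\{2\alpha,2/\tau\}$, so that $1/\mu\asymp\min\{\sqrt N,\tau\}$. ∎

### B.6 Proof of Corollary 2

At $n_0=\lceil CNT^{12}\rceil$, Theorem 3 gives $e_{n_0}^2\gtrsim d/(NT^{36})$, which exceeds $\varepsilon^2$ in the stated range. By monotonicity, error $\varepsilon$ requires $n>n_0$. Theorem 3 applied at this $n$ gives both lower bounds.

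In the same range, the $\varepsilon$-independent terms of Corollary 1 are $O(Q)$, and $R^2\tau^2\le4d\tau^3$. This gives the upper bounds $\tau^{4/3}Q$ and $\tau(\log\tau)^{1/3}Q$.

For the remaining bound $\tau(N\log\tau)^{1/3}Q$, treat $f$ as a single convex component and pay $N$ component evaluations for each gradient. ∎
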